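# Off-Policy Evaluation in Bounded Lipschitz MDPs with an Unknown Lipschitz Behavior Policy Has Quasi-Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Can off-policy evaluation (OPE) escape the curses of horizon and dimension together, using only boundedness, smoothness and coverage, and without being given the behavior policy? We study non-stationary Markov decision processes (MDPs) on $[0,1]^d$ with horizon $H$. Transition densities are at most $B$, policy densities are bounded, and the data cover the state-action space uniformly. Transitions, rewards and the unknown behavior policy are Lipschitz. All constants are independent of $d$ and $H$, and no mixing is assumed.

For $B\ge2$ we estimate the value to within $\varepsilon H$ from $(2d)^{O(k)}$ trajectories, where $k=(\log H)^{2\lfloor B\rfloor-2}/\varepsilon^2$. Conversely, every estimator needs $d^{\Omega(k/\log^2k)}$ trajectories when $B>2$ is not an integer, the other constants and $H$ are large enough, $\varepsilon$ is small and fixed, and $d\ge k^2$. The sample complexity at fixed accuracy is therefore quasi-polynomial and not polynomial. Without smoothness of the behavior policy, it is at least exponential in $\min\{d,H^2\}$.

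The main tool is a perturbation theorem for Markov chains with densities at most $B$. Log-likelihood errors of sub-exponential size $\eta$ per step move the law at time $H$ by only $O(\eta(\log H)^{\lfloor B\rfloor-1})$ in total variation. This exponent is optimal for non-integer $B>2$.

## 1 Introduction

OPE asks for the value of a target policy, given trajectories logged under another policy. It is hardest when the horizon $H$ is long and the state dimension $d$ is large. Importance sampling avoids estimating the dynamics, but its variance can be exponential in $H$ (Precup et al., 2000). Marginalized and doubly robust estimators remove this growth (Xie et al., 2019; Kallus & Uehara, 2020), at the price of learning occupancy ratios or $Q$-functions. Model-based methods learn the transitions instead.

Anonymous (n.d.) proposes to learn the transitions with a conditional diffusion Schrödinger bridge (CDSB), and argues that boundedness and smoothness then suffice to avoid both curses. Its $O(H^2\sqrt d)$ error bound assumes that the bridge has been learned accurately at every state and action, so the number of trajectories never appears. That paper treats the behavior policy as known, but its estimator never consults it. This leaves the following question open.

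> How many trajectories does an estimator need if it is not given the behavior policy and may rely only on boundedness, smoothness and coverage?

Standard arguments suggest a pessimistic answer. In high dimension, learning a Lipschitz function to accuracy $\delta$ costs $d^{\Theta(1/\delta^2)}$ samples (Bizeul & Klartag, 2025). The usual propagation bounds multiply a per-step error, or a product of two such errors, by a power of $H$. They require $\delta\le H^{-\Omega(1)}$, which puts a power of $H$ in the exponent. We show that $\delta=1/\mathrm{polylog}(H)$ is enough, and we find the right power of the logarithm.

**Contributions.** The sample complexity results use Assumptions (1)–(4) of Section 4, with constants independent of $d$ and $H$. The lower bounds need the Lipschitz and coverage constants to be large enough.

First, we determine the sample complexity up to doubly logarithmic factors in the exponent (Theorem 4.1). For example, fix a non-integer density bound $B>2$ and a small $\varepsilon$, and let $d=H\to\infty$. Error $\varepsilon H$ then requires, and is achieved by,
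$$\exp\big((\log H)^{2\lfloor B\rfloor-1+o(1)}\big)\quad\text{trajectories.}$$

Second, we prove that bounded transition densities almost prevent relative errors from compounding, even when the chain does not mix (Theorem 4.2). For a diffusion simulator of such transitions, this replaces the factor $H^2$ by $H\,\mathrm{polylog}(H)$, provided the drift error is controlled by an exponential moment (Corollary 4.3).

Third, smoothness of the behavior policy is essential. Without it, the cost is at least exponential in $\min\{d,H^2/\varepsilon^2\}$, and we determine the exponent up to a constant when $d\ge H^2/\varepsilon^2$ (Theorem 4.4).

### 1.1 Related Work

**Off-policy evaluation.** Hanna et al. (2019) study importance sampling with an estimated behavior policy. Recent guarantees without Bellman completeness start from a class that represents the $Q$-functions or the occupancy ratios (Li & Jiang, 2026; van der Laan & Kallus, 2026). Chen et al. (2026) obtain nonparametric rates for value estimation with diffusion models, with exponents that deteriorate with dimension. Hu & Wager (2023) truncate importance weights under mixing, and Chaudhari et al. (2024) combine short windows of weights with state abstraction. Jia et al. (2024) prove exponential lower bounds under realizability and coverage.

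**Lipschitz problems in high dimension.** Rust (1997) shows that known, bounded, Lipschitz transition densities permit planning over finitely many actions without the curse of dimension. Bray (2022) explains how restrictive dimension-free bounds are, and that caveat applies here too. Low-degree approximation of Lipschitz functions is developed by Hsu et al. (2021) and Bizeul & Klartag (2025). Our hard instances use the confounding device of Robins & Ritov (1997) and Robins et al. (2009).

**Relative perturbations and the coin problem.** Finite, time-homogeneous chains are stable under relative perturbations (O'Cinneide, 1993), and related arguments give horizon-free learning in tabular MDPs (Li et al., 2021). The closest antecedent of Theorem 4.2 is the coin theorem for bounded-width branching programs (Brody & Verbin, 2010; Steinberger, 2013). Our Lemma 2 is a version of that theorem, and we use its idea of freezing part of the randomness. Our matching example adapts the formulas of Amano (2009). The new step is the extension to continuous state spaces and unbounded likelihood ratios, with the density bound in the role of the width.

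## 2 Problem Formulation

**Symbols and notations.** Let $\mathcal S=\mathcal A=[0,1]^d$, $\mathcal X=\mathcal S\times\mathcal A$ and $x_t=(s_t,a_t)$. For $1\le t\le H$, the density of $s_t$ given $x_{t-1}=x$ is $T_t(\cdot\mid x)$. Here $x_0$ is an independent uniform dummy variable, and $T_1(\cdot\mid x)$ is the initial density for every $x$. Rewards are unknown functions $R_t:\mathcal X\to[0,1]$.

The target and behavior policies are Markov, with densities $\pi_t(a\mid s)$ and $\mu_t(a\mid s)$. Under $\mu$, the densities of $s_t$ and $x_t$ are $g_t$ and $p_t=g_t\mu_t$. The kernel of the target chain is
$$P_t(x,dx')=T_t(s'\mid x)\,\pi_t(a'\mid s')\,dx'.$$

Function norms refer to Lebesgue measure, and Lipschitz constants to Euclidean distance. To *clip* a number to an interval is to take the nearest point of the interval. Throughout, $H\ge3$ and $0<\varepsilon\le1$. Unless stated otherwise, $c,C>0$ depend only on the constants $B,L,\tau$ of Section 4.

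**Problem setup.** An estimator receives $\pi$, the constants $B,L,\tau$, and $n$ independent trajectories $(x_t,R_t(x_t))_{t\le H}$ generated by $\mu$. It is not given $\mu$. Its goal is to estimate
$$V^\pi=\sum_{t=1}^H\mathbb E^\pi R_t(x_t).$$
The *sample complexity* of a class is the least $n$ for which some estimator satisfies $|\widehat V-V^\pi|\le\varepsilon H$ with probability at least $3/4$ on every instance in the class.

## 3 Doob-Corrected Weighting Estimator

The estimator computes expectations under a Markov chain that differs from the target chain by small relative errors. Theorem 4.2 will show that this is enough.

### 3.1 Estimating the Behavior Policy

Fix an integer $K\ge2$. Let $\varphi_i$ be the orthonormal Neumann eigenfunctions of $-\Delta$ on $\mathcal X$ with eigenvalues $\lambda_i\le K$, and let $\mathcal F$ be their span. They are products of cosines. Their number and their sup norms are at most $D=\binom{2d+K}{K}$. Parseval's identity for the gradient gives
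$$\inf_{\varphi\in\mathcal F}\|f-\varphi\|_2\le \mathrm{Lip}(f)/\sqrt K.\tag{1}$$

Let $f$ be a density on $\mathcal X$ whose sup norm and Lipschitz constant are at most $\Lambda=(B+\tau)L+B\tau$. Let $\hat c_i$ be the empirical mean of $\varphi_i$ in a sample from $f$. Put $J=\lceil\log_2\sqrt K\rceil$, $\delta_j=\Lambda2^j/\sqrt K$ and $f_J=0$, and define
$$f_j=\sum_ie^{-\lambda_i2^j/K}\hat c_i\varphi_i\quad(0\le j<J),\qquad 
\hat f=\sum_{j<J}\mathrm{clip}_{[-9\delta_j,\,9\delta_j]}(f_j-f_{j+1}).\tag{2}$$
This comparison across scales, in the spirit of Lepski (1991), gives the error exponential tails.

Apply (2) to $p_t$ and to $g_t$, viewing the latter as the density of $s_t$ paired with a uniform action. Clip both estimates to $[1/\tau,B\tau]$ and set $\hat\mu_t=\hat p_t/\hat g_t$.

### 3.2 Correcting the Weights by a Potential

We describe the estimate of $\mathbb E^\pi R_H(x_H)$. Earlier rewards are treated in the same way.

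The weights $\pi_t/\hat\mu_t$ need not have conditional mean one, so their products can drift exponentially. We correct them with functions $\hat h_t:\mathcal X\to[1/2,3/2]$, as in twisted particle filters (Guarniero et al., 2017). Set
$$\rho_t=\frac{\pi_t}{\hat\mu_t\hat h_t},\qquad (A_tv)(x)=\mathbb E^\mu[\rho_{t+1}(x_{t+1})v(x_{t+1})\mid x_t=x].$$
Let $u_H^0=1$, $u_H^1=R_H$ and $u_t^i=A_tu_{t+1}^i$. Write $h_t=u_t^0$, and define
$$Z_t(x,x')=\frac{\mu_t(x')}{\hat\mu_t(x')}\cdot\frac{h_t(x')}{\hat h_t(x')}\cdot\frac1{h_{t-1}(x)},\qquad \widetilde P_t=Z_tP_t.\tag{3}$$
By the definition of $h_{t-1}$, the kernel $\widetilde P_t$ has total mass one. It is a Doob transform, and
$$A_{t-1}v=h_{t-1}\widetilde P_t(v/h_t),\qquad u_0^1/u_0^0=\widetilde{\mathbb E}R_H(x_H).\tag{4}$$
The functions $u_0^i$ are constants. We will choose $\hat h_t$ close to $h_t$, which keeps every factor in (3) close to one.

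### 3.3 Computing with Short Windows

Let $\Pi_t$ be the orthogonal projection onto $\mathcal F$ in $L^2(p_t)$, and let $E_t=(I-\Pi_t)A_t$. Put $m=\lceil\log_2(2H\sqrt K)\rceil$. Starting from $q_H^i=u_H^i$, we use the recursion
$$q_t^i\approx\sum_{j=1}^{\min(m,H-t)}\Pi_tA_tE_{t+1}\cdots E_{t+j-1}\,q_{t+j}^i.\tag{5}$$
This is a truncated Mori–Zwanzig expansion (Mori, 1965), in the discrete form of Cerrillo & Cao (2014).

Expanding each $I-\Pi_r$ writes the right side as at most $2^m$ signed products of operators
$$G_{r,r'}=\Pi_rA_r\cdots A_{r'-1},\qquad t\le r<r'\le t+m.$$
The function $G_{r,r'}v$ is the population least-squares fit of $\rho_{r+1}(x_{r+1})\cdots\rho_{r'}(x_{r'})v(x_{r'})$ on the features of $x_r$. It uses at most $m$ weights, all with index above $t$.

**Algorithm 1 (Doob-corrected weighting).**

1. Compute every $\hat\mu_t$ from one batch of trajectories.
2. Set $q_H^0=1$, $q_H^1=R_H$ and $\hat h_H=1$. Only observed values of $R_H$ will be used.
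3. For $t=H-1,\dots,0$, take a fresh batch. Compute $q_t^0,q_t^1$ from (5), replacing each $G_{r,r'}$ by empirical least squares. Let $\hat h_t$ be $q_t^0$ clipped to $[1-C_2/\sqrt K,\,1+C_2/\sqrt K]$, with $C_2$ fixed in Appendix A.2.
4. Estimate $\mathbb E^\pi R_H$ by $\int q_0^1\big/\int q_0^0$.
5. Repeat steps 2–4 for every earlier terminal time, with the same $K$ and $m$, and return the sum.

## 4 Theoretical Analysis

We use the following assumptions, for all $t$.

1. $T_t(s\mid x)\le B$.
2. $T_t(s\mid x)$ is $L$-Lipschitz in $(x,s)$, and $R_t$ is $L$-Lipschitz.
3. $\pi_t\le\tau$, $\mu_t\le\tau$ and $p_t\ge1/\tau$.
4. $\mu_t(a\mid s)$ is $L$-Lipschitz in $(s,a)$.

Assumption (3) is a coverage condition on the data. The target policy need not be smooth. We impose no lower bound on $T_t$, so the target chain may remember an event for the whole episode. Our hard instances use this freedom. Let $N_{\rm Lip}$ be the sample complexity under (1)–(4), and let $N_{\rm any}$ be the sample complexity under (1)–(3).

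**Theorem 4.1.** *Let $B\ge2$, $w=\lfloor B\rfloor$ and $k=(\log H)^{2w-2}/\varepsilon^2$.*

*(a) Algorithm 1 with $K=\lceil Ck\rceil$ gives $N_{\rm Lip}\le(2d)^{C'k}$. Its number of arithmetic operations and function evaluations is polynomial in this sample size.*

*(b) Suppose $B>2$ is not an integer, $L\ge L_0(B)$ and $\tau\ge8$. If $H\ge C$, $H^{-1/(10w)}\le\varepsilon\le c$ and $d\ge k^2$, then*
$$N_{\rm Lip}\ge d^{\,ck/\log^2k}.$$

Part (b) applies to every method that fits a model to the data and simulates it, including CDSB. On this class, no such method reaches a small fixed accuracy from $\mathrm{poly}(d,H)$ trajectories.

Part (a) rests on a statement about general Markov chains. Consider kernels $P_t$ on a standard Borel space, with jointly measurable densities relative to probability measures $\nu_t$. They have *$(w,\alpha)$-overlap* if, for each $t$, any $w+1$ points include a pair $x,y$ with
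$$\mathrm{TV}(P_t(x,\cdot),P_t(y,\cdot))\le1-\alpha.$$
The case $w=1$ is Dobrushin's mixing condition. For $w\ge2$ the chain need not mix.

Densities bounded by $B$ have this property with $w=\lfloor B\rfloor$. Indeed, any such densities $f_0,\dots,f_w$ satisfy
$$\sum_{i<j}\int\min(f_i,f_j)\,d\nu_t\ \ge\int\Big(\sum_if_i-\max_if_i\Big)d\nu_t\ \ge\ w+1-B>0.\tag{6}$$
In an MDP this applies to the state-action chain of any Markov policy, with $\nu_t(dx)=ds\,\pi_t(da\mid s)$.

**Theorem 4.2.** *(a) Let $P_1,\dots,P_H$ have $(w,\alpha)$-overlap, with $w\ge2$. Let $\widetilde P_t=Z_tP_t$ be Markov kernels such that*
$$\int e^{|\log Z_t(x,y)|/\eta}\,P_t(x,dy)\le3\qquad\text{for all }t,x.\tag{7}$$
*If the two chains have the same initial law, then for every $t\le H$,*
$$\mathrm{TV}\big(\mathrm{Law}(X_t),\mathrm{Law}(\widetilde X_t)\big)\le C(w,\alpha)\,\eta\,(\log H)^{w-1}.$$

*(b) Let $B>2$ be a non-integer, $H\ge C(B)$ and $0<\eta\le1$. There are two chains on $[0,1]$ with the same initial law, transition densities at most $B$ and $|\log Z_t|\le\eta$, whose laws at time $H$ are at total variation distance at least $c(B)\min\{1,\eta(\log H)^{\lfloor B\rfloor-1}\}$.*

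Condition (7) cannot be replaced by a Kullback–Leibler bound of $\eta^2$. Two-state chains absorbed with probability $1/H$ and $2/H$ per step have per-step divergence $O(1/H)$, yet their final laws are a constant distance apart.

**Corollary 4.3.** *Consider an MDP with states in $\mathbb R^d$, rewards in $[0,1]$, and $T_t(\cdot\mid x)\le B\nu_t$ for probability measures $\nu_t$, where $B\ge2$. Suppose each $T_t(\cdot\mid x)$ is the terminal law of a diffusion $dY_r=b_r\,dr+\sigma\,dW_r$ with $\sigma>0$. A simulator replaces $b$ by a non-anticipating drift $\hat b$ for which the equation is unique in law; Euler schemes are allowed. Assume that, under the true diffusion,*
$$\mathbb E\exp\Big(\frac1{\eta^2\sigma^2}\int|\hat b_r-b_r|^2dr\Big)\le2\qquad\text{for all }t,x,$$
*and that the simulator's rewards are uniformly within $\eta$ of the true ones. Then its value for every Markov policy satisfies*
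$$|\widehat V^\pi-V^\pi|\le C(B)\,\eta\,H(\log H)^{\lfloor B\rfloor-1}.$$

The drift condition is stronger than the mean-square condition of Anonymous (n.d.). In return, the error per unit of time grows only polylogarithmically.

Finally, we remove Assumption (4).

**Theorem 4.4.** *Let $k=\lceil H^2/\varepsilon^2\rceil$.*

*(a) $N_{\rm any}\le\binom{d+k}{d}^{C}$.*

*(b) If $B>2$, $L\ge L_0(B)$, $\tau\ge8$, $\min(d,H)\ge C$ and $\varepsilon\le c$, then $N_{\rm any}\ge\binom{d+\min(d,k)}{d}^{c}$.*

At fixed accuracy, a rough behavior policy thus allows a cost polynomial in $d$ for fixed $H$, and polynomial in $H$ for fixed $d$. When both grow, the cost is at least exponential in $\min\{d,H^2\}$.

## 5 Conclusions

In bounded Lipschitz MDPs with uniform coverage and an unknown Lipschitz behavior policy, OPE at fixed accuracy has quasi-polynomial cost in horizon and dimension. The integer part of the density bound determines the power of $\log H$ in the exponent. Our bounds leave a factor $\log^2k$ in that exponent, and they do not determine the power at integer $B$. The estimator's guarantee relies on a dimension-free density bound, whereas the perturbation theorem needs only overlap.

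## References

- K. Amano. Bounds on the size of small depth circuits for approximating majority. *ICALP*, 2009.
- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- Anonymous. Schrödinger bridge to bridge generative diffusion method to off-policy evaluation. Manuscript under double-blind review, n.d.
- P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- R. Bray. A comment on "Using randomization to break the curse of dimensionality". *Econometrica*, 2022.
- J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.
- J. Cerrillo and J. Cao. Non-Markovian dynamical maps: numerical processing of open quantum trajectories. *Physical Review Letters*, 2014.
- S. Chaudhari, A. Deshpande, B. C. da Silva and P. Thomas. Abstract reward processes. arXiv:2410.02172, 2024.
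- X. Chen, Y. Jiao, L. Kang, J. Z. Yang and C. Zhong. Offline deep Q* estimation with diffusion models. arXiv:2608.14401, 2026.
- P. Guarniero, A. Johansen and A. Lee. The iterated auxiliary particle filter. *JASA*, 2017.
- J. Hanna, S. Niekum and P. Stone. Importance sampling policy evaluation with an estimated behavior policy. *ICML*, 2019.
- D. Hsu, C. Sanford, R. Servedio and E. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.
- Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
- N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.
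- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1991.
- X. Li and N. Jiang. Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
- Y. Li, R. Wang and L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- H. Mori. Transport, collective motion, and Brownian motion. *Progress of Theoretical Physics*, 1965.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.
- D. Precup, R. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.
- J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
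- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.
- J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.
- J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.
- L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- T. Xie, Y. Ma and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*, 2019.

## A Appendix

### A.1 Proof of Theorem 4.2(a) and Corollary 4.3

Consider Markov chains $X_0,\dots,X_n$, with $n\le H$ and at most $w$ states at each time, and martingales $M_t=\mathbb E[f(X_n)\mid X_t]$ with $0\le f\le1$. Let $v_w$ be the supremum of their variation $\sum_t\mathbb E|M_t-M_{t-1}|$.

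**Lemma 1.** *Let $X_t=F_t(X_{t-1})$ for $1\le t\le n\le H$, where $X_0$ and the random maps $F_t$ are independent. Let $\zeta_t=\zeta_t(X_{t-1},X_t)$ have mean zero given $X_{t-1}$. Split the times into consecutive blocks $1,\dots,J$. Let $\Phi_j$ be the composition of the maps in block $j$, and let $S_j$ be the sum of its $\zeta_t$. Suppose that:*

*(i) for $j<J$, any $w+1$ fixed points have distinct images under $\Phi_j$ with probability at most $H^{-2w}$;*

*(ii) $\mathbb Ee^{|S_j|}\le e^\Gamma$ for every $j$.*

*Then, for $0\le f\le1$,*
$$\Big|\mathbb E\Big[f(X_n)\sum_t\zeta_t\Big]\Big|\le(\Gamma+\log H)(2v_w+8)+1.$$

*Proof.* Let $\mathcal H_j$ be generated by $X_0$ and the maps in the first $j$ blocks, and put $M_j=\mathbb E[f(X_n)\mid\mathcal H_j]$. Then $\mathbb E[f(X_n)S_j]=\mathbb E[(M_j-M_{j-1})S_j]$. Use $|S_j|\le u+e^{|S_j|-u}$ with $u=\Gamma+\log H$. The exponential terms contribute at most $1$ in total, so it remains to prove
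$$\sum_j\mathbb E|M_j-M_{j-1}|\le2v_w+8.\tag{8}$$

Call the blocks of one parity *frozen* and the others *free*. Let $\mathcal G$ be generated by the frozen maps, and put $N_j=\mathbb E[f(X_n)\mid\mathcal H_j,\mathcal G]$. For a free $j$, the variable $N_{j-1}$ does not depend on block $j$. Hence
$$M_j-M_{j-1}=\mathbb E[N_j-N_{j-1}\mid\mathcal H_j].$$
The free indices with $j=1$ or $j\ge J-1$ contribute at most $2$ to (8). For every other free $j$ we have $N_j=N_{j+1}$. By Jensen's inequality, their contribution is at most the variation of $N$ along the frozen indices $1\le j<J$.

Given $\mathcal G$, the states $Y_j$ at the ends of these frozen blocks form a Markov chain, and $N_j$ is a function of $Y_j$. Choose a set $\Omega_j$ of at most $w$ points with the largest conditional probability for $Y_j$, and let $r_j$ be the remaining mass.

Take $w+1$ independent draws from this conditional law. They are distinct with conditional probability at least $r_j^w$. They can also be generated by applying $\Phi_j$ to $w+1$ draws from the conditional law at the start of block $j$, and that law depends only on earlier maps. Thus (i) gives $\mathbb Er_j^w\le H^{-2w}$. Consequently $r=\sum_jr_j$ has mean at most $1/H$.

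Still given $\mathcal G$, redirect the chain to a fixed point of $\Omega_j$ whenever it would land outside $\Omega_j$. The new chain has at most $w$ states at each time. Let $\widetilde N$ be its martingale for the terminal function given by the last $N_j$, and couple the two chains until the first exit. Before that exit, $|N_j-\widetilde N_j|$ is at most the conditional probability of a later exit. Afterwards it is at most $1$. Hence $\mathbb E[|N_j-\widetilde N_j|\mid\mathcal G]\le r$, and the conditional variation of $N$ is at most $v_w+2Hr$.

The free blocks therefore contribute at most $v_w+4$. Adding the two parities proves (8). ∎

**Lemma 2.** *For $w\ge2$, we have $v_w\le C(w)(\log H)^{w-2}$.*

*Proof.* Add unreachable states so that the number of states is the same at all times. Write $M_t=V_t(X_t)$.

Suppose first that there are two states. Let $\gamma_t$ be the gap between the two values of $V_t$. Let $a,b$ be the probabilities of entering the first state at time $t$ from the two previous states. Then $\gamma_{t-1}=|a-b|\gamma_t$. For $p\in\{a,b\}$, the conditional mean of $|M_t-M_{t-1}|$ is
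$$2p(1-p)\gamma_t\le2(1-|a-b|)\gamma_t=2(\gamma_t-\gamma_{t-1}).$$
Summing gives $v_2\le2$.

Now take $w+1$ states, and generate the values $F_t(x)$ independently over $x$. Let $c_t$ be the probability that $F_t$ is not injective. Given the other $w$ images, at most one value of $F_t(x)$ makes $F_t$ injective. Hence every $x$ has a most likely successor of probability at least $1-c_t$.

Let $\zeta_t$ be $\operatorname{sign}(M_t-M_{t-1})$ minus its mean given $X_{t-1}$. The variation then equals $\mathbb E[f(X_n)\sum_t\zeta_t]$. We have $|\zeta_t|\le2$, and $|\zeta_t|\le2c_t$ when the most likely successor is taken. Therefore
$$\mathbb E[e^{|\zeta_t|}\mid X_{t-1}]\le e^{2c_t}+e^2c_t\le e^{10c_t}.$$
End each block as soon as its sum of $c_t$ reaches $2w\log H$. A completed block is injective with probability $\prod(1-c_t)\le H^{-2w}$. Lemma 1 applies with $\Gamma=10(2w\log H+1)$ and gives $v_{w+1}\le C(w)(v_w+1)\log H$. Induction completes the proof. ∎

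*Proof of Theorem 4.2(a).* We may assume $\eta\le\alpha/8$, since otherwise the bound is trivial. For $0\le\lambda\le1$, let $P_t^\lambda(x,\cdot)$ be the normalization of $Z_t^\lambda P_t(x,\cdot)$. By (7) and Jensen's inequality, the normalizing constant is at least $3^{-\eta}$, and
$$\mathrm{TV}(P_t^\lambda(x,\cdot),P_t(x,\cdot))\le\int|Z_t^\lambda-1|\,dP_t\le3^\eta-1\le2\eta.$$
So $P^\lambda$ has $(w,\alpha/2)$-overlap. Moreover, $\int e^{|\log Z_t|/(2\eta)}dP_t^\lambda\le9$. It follows that
$$\zeta_t=\frac{\log Z_t-\mathbb E^\lambda[\log Z_t\mid X_{t-1}]}{2\eta}\qquad\text{satisfies}\qquad\mathbb E^\lambda[e^{|\zeta_t|}\mid X_{t-1}]\le81<e^5.$$

We realize $P_t^\lambda$ by the standard Poisson coupling (see Angel & Spinka, 2019). Take Poisson points $(y,u,v)$ with intensity $\nu_t(dy)\,du\,dv$ on $u,v>0$. Among the points with $u$ below the density of $P^\lambda_t(x,\cdot)$ at $y$, choose the one with least $v$, and let $F_t(x)$ be its first coordinate. Then $F_t(x)$ has the correct law. Two states with transition densities $f_1,f_2$ have the same image with probability at least $\int\min(f_1,f_2)\big/\int\max(f_1,f_2)$.

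Thus, among $w+1$ distinct states, some pair merges in the next step with probability at least $\alpha/4$. Blocks of length $\ell=\lceil(8w/\alpha)\log H\rceil$ satisfy the hypotheses of Lemma 1 with $\Gamma=5\ell$. For $n\le H$ and $0\le f\le1$, differentiating the path density gives
$$\Big|\frac d{d\lambda}\mathbb E^\lambda f(X_n)\Big|=2\eta\,\Big|\mathbb E^\lambda\Big[f(X_n)\sum_{t\le n}\zeta_t\Big]\Big|\le C(w,\alpha)\,\eta(\log H)^{w-1}.$$
Condition (7) justifies the differentiation, and the inequality follows from Lemmas 1 and 2. Integrate over $\lambda$. ∎

*Proof of Corollary 4.3.* We may assume $\eta\le1/2$. Let $M=\sigma^{-1}\int\langle\hat b-b,dW\rangle$. Novikov's condition holds, so the path likelihood ratio is $\mathcal L=e^{M-\langle M\rangle/2}$. For $q=\pm1/(2\eta)$, Cauchy–Schwarz gives
$$\mathbb E\mathcal L^q\le\big(\mathbb Ee^{2qM-2q^2\langle M\rangle}\big)^{1/2}\big(\mathbb Ee^{(2q^2-q)\langle M\rangle}\big)^{1/2}\le\sqrt2.$$
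The ratio $Z$ of the terminal laws is a conditional expectation of $\mathcal L$, so it satisfies the same bounds. Hence (7) holds with $2\eta$ in place of $\eta$. Apply (6) and Theorem 4.2(a) to the state-action chain, sum over the $H$ rewards, and add the reward error $\eta H$. ∎

### A.2 Proof of the Upper Bounds

*Proof of Theorem 4.1(a).* We analyze terminal time $H$; the argument for earlier times is identical. Take $K$ larger than a suitable constant.

**Step 1: operator bounds.** The densities $g_t,p_t$ take values in $[1/\tau,B\tau]$ and are $\Lambda$-Lipschitz. Clipping ensures $1/C\le\hat\mu_t\le C$ and $\rho_t\le C$. By Assumptions (1)–(3),
$$\|A_tv\|_\infty+\mathrm{Lip}(A_tv)\le C\|v\|_2.$$
The norms of $L^2(p_t)$ and $L^2$ are equivalent, so (1) gives
$$\|\Pi_t\|_{2\to2}\le C,\qquad\|E_t\|_{2\to2}\le C/\sqrt K\le1/2.\tag{9}$$
These constants use only $1/2\le\hat h_t\le3/2$. In particular, they do not depend on $C_2$.

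**Step 2: sampling errors.** By Lemma 5 and Cauchy–Schwarz, a first batch of size $CHDKe^{2\sqrt K}$ ensures, with probability at least $7/8$, that
$$\int\exp\big(c\sqrt K\,|\log(\mu_t/\hat\mu_t)|\big)\,dx\le C\qquad\text{for all }t.\tag{10}$$

At step $t$, condition on the earlier batches. Apply Lemma 6 to each $G_{r,r'}$ acting on each basis function, and on $R_H$ when $r'=H$. The responses are bounded by $C^mD$. Each product in (5) contains at most $m$ of the operators $A_r$. So operator errors at most $e\le1$ change the sum by at most $C^me$ on inputs of norm at most $2$.

Let $\xi_t^i$ be the computed $q_t^i$ minus the right side of (5). Since $C^m\le(HK)^{C'}$, batches of size $(DHK)^C$ ensure that
$$\|\xi_t^i\|_2\le\frac1{H\sqrt K}\qquad\text{whenever }\ \max_{r>t}\|q_r^i\|_2\le2.\tag{11}$$
This holds for all steps and all terminal times together with probability at least $7/8$. From now on, assume (10) and (11).

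**Step 3: the potentials stay close to one.** We prove by backward induction that
$$\|h_t-1\|_\infty\le C_2/\sqrt K,\qquad\|q_t^i-u_t^i\|_2\le C_1/\sqrt K.\tag{12}$$
Both bounds hold at $t=H$. Suppose they hold at all times after $t$. Since $0\le u^i_r\le h_r$, we then have $\|q_r^i\|_2\le2$ for $r>t$.

The clipping interval contains the range of $h_{t+1}$, so $\|\hat h_{t+1}-h_{t+1}\|_2\le C_1/\sqrt K$. Also,
$$h_t=P_{t+1}\Big(\frac{\mu_{t+1}}{\hat\mu_{t+1}}\cdot\frac{h_{t+1}}{\hat h_{t+1}}\Big),$$
and $P_{t+1}$ has Lebesgue density at most $B\tau$. With (10), this gives $\|h_t-1\|_\infty\le C(1+C_1)/\sqrt K$. We take $C_2=C(1+C_1)$.

For the second bound, omit the superscript $i$ and set
$$U_r=\sum_{j=0}^{\min(m-1,H-r)}E_r\cdots E_{r+j-1}\,q_{r+j},$$
where the term $j=0$ is $q_r$. The right side of (5) at time $r$ is $\Pi_rA_rU_{r+1}$. Adding $E_rU_{r+1}$ gives the exact identity
$$U_r=A_rU_{r+1}+e_r,\qquad e_r=\xi_r-\mathbf 1_{\{r+m\le H\}}E_r\cdots E_{r+m-1}\,q_{r+m}.$$
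By (9), (11) and the choice of $m$, we have $\|e_r\|_2\le2/(H\sqrt K)$ for $r\ge t$.

By (4), any product of consecutive operators $A_r$ with $r\ge t$ has norm at most $3$ on bounded functions. Step 1 then bounds every such product on $L^2$ by $C$. Since $U_H=u_H$,
$$\|U_t-u_t\|_2\le\sum_{r=t}^{H-1}\|A_t\cdots A_{r-1}e_r\|_2\le C/\sqrt K.$$
Moreover, (9) gives $\|U_t-q_t\|_2\le C/\sqrt K$. These two bounds determine $C_1$ independently of $C_2$, which closes the induction.

**Step 4: comparison with the target chain.** By (4) and (12), the output for time $H$ is within $C/\sqrt K$ of $\widetilde{\mathbb E}R_H$. By (3), (12) and clipping,
$$|\log Z_t(x,x')|\le|\log(\mu_t/\hat\mu_t)(x')|+C/\sqrt K.$$
As $P_t$ has bounded density, (10) and Jensen's inequality give (7) with $\eta=C/\sqrt K$. Inequality (6) and Theorem 4.2(a) now show that
$$|\widehat V-V^\pi|\le CH(\log H)^{w-1}/\sqrt K.$$
This is at most $\varepsilon H$ for $K=\lceil Ck\rceil$ with a large enough constant. Finally, $D\le(2d+1)^K$ and $H\le e^{\sqrt K}$, so the total sample size is at most $(2d)^{C'k}$. The computation consists of polynomially many evaluations and matrix operations of size at most $D$. ∎

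*Proof of Theorem 4.4(a).* Use fitted $Q$-evaluation on $\mathcal F$, with fresh batches and $\widehat V_{H+1}=0$. Regress $R_t(x_t)+\widehat V_{t+1}(s_{t+1})$ on the features of $x_t$. Clip the fit to $[0,H-t+1]$ to obtain $\widehat Q_t$, and set $\widehat V_t(s)=\int\pi_t(a\mid s)\widehat Q_t(s,a)\,da$.

The regression function $f_t$ is $CH$-Lipschitz. By (1) and Lemma 6, batches of size $(DHK)^C$ give $\|\widehat Q_t-f_t\|_2\le CH/\sqrt K$ for all $t$ with probability at least $7/8$. The target densities are at most $B\tau$, so telescoping gives
$$|\mathbb E\widehat V_1(s_1)-V^\pi|=\Big|\sum_t\mathbb E^\pi(\widehat Q_t-f_t)(x_t)\Big|\le CH^2/\sqrt K.$$
Estimate $\mathbb E\widehat V_1(s_1)$ by a fresh sample mean and take $K=\lceil Ck\rceil$. The claim follows because $\log\binom{a+b}a\asymp a\log(2b/a)$ for $1\le a\le b$. ∎

### A.3 Proof of the Lower Bounds

A *formula of depth $w$* is a tree in which each level-1 gate is an AND of input bits and each gate at levels $2,\dots,w$ is a NOR of its children. Every bit is used once. Let $\mathrm{acc}(p)$ be the probability that the formula outputs $1$ on independent Bernoulli$(p)$ bits.

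**Lemma 3.** *Let $w\ge2$, $\lambda=(\log H)/(8w)\ge2$ and $e^{-\lambda}\le p\le1/2$. Some formula of depth $w$ with at most $\sqrt H$ leaves satisfies, for all $\gamma>0$ and $0<p'\le pe^{-\gamma}$,*
$$|\mathrm{acc}(p)-\mathrm{acc}(p')|\ge c(w)\min\Big\{1,\frac{\gamma(\log H)^{w-1}}{\log(1/p)}\Big\}.$$

*Proof.* Let $a_j$ and $a_j'$ be the acceptance probabilities at level $j$ under $p$ and $p'$. Give the AND gates $\ell=\lfloor\lambda/\log(1/p)\rfloor$ inputs, so that $a_1\in[e^{-\lambda},1/2]$. Give each gate at level $j\ge2$ exactly $m_j=\lceil\beta_j/a_{j-1}\rceil$ children, where $\beta_j=\lambda$ for $j<w$ and $\beta_w=1$. Then
$$a_j=(1-a_{j-1})^{m_j}\in[e^{-2\beta_j-1},e^{-\beta_j}].$$
Every gate has at most $e^{4\lambda}$ children, so there are at most $\sqrt H$ leaves.

Put $\gamma_j=|\log(a_j/a_j')|$. We have $\gamma_1\ge\ell\gamma$ and $|a_j-a_j'|\ge a_j\min(1,\gamma_j)/2$. Therefore
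$$\gamma_{j+1}\ge m_{j+1}|a_j-a_j'|\ge\tfrac12\beta_{j+1}\min(1,\gamma_j).$$
Iterate this inequality and use $a_w\ge e^{-3}$. ∎

**Evaluating a formula with bounded densities.** Read the leaves from left to right. Call the ancestors of the next leaf *open*. Call an open gate *decided* if its finished children already force its output to be $0$. Record only the highest decided level, or "none".

This record can be updated from the time and the next bit. If the recorded gate stays open, the record is unchanged. If it closes, its output is $0$ and all higher open gates were undecided, which determines the new record. If the record is "none", the same reasoning starts from the bit just read. After the last leaf, the output of the formula is determined.

Use the labels $1,\dots,w$ for the levels. At the first leaf of an AND gate, level 1 cannot be decided, so there we encode "none" by label $1$. Elsewhere we encode it by label $0$. Thus label $0$ is entered only on reading a bit equal to $1$.

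Let $\sigma_t(i,b)$ be the label at time $t$ after label $i$ and bit $b$. Time $2$ initializes the label to $1$. The next $m_0$ transitions read the $m_0$ leaves. From then on the label is $2$ if the formula accepted and $1$ otherwise. Labels that cannot occur at a given time are sent to $1$.

Let $B>2$ be a non-integer and $w=\lfloor B\rfloor$. Since $w/B<1$, there are Lipschitz densities $b_0,\dots,b_w$ on $[0,1]$, supported on disjoint closed intervals, with $b_i\le B$ for $i\ge1$. Choose a Lipschitz partition of unity $\chi_0,\dots,\chi_w$ with $\chi_i=1$ on the support of $b_i$. Define
$$\mathsf K_t^p(y,y')=\sum_i\chi_i(y)\big[p\,b_{\sigma_t(i,1)}(y')+(1-p)\,b_{\sigma_t(i,0)}(y')\big].\tag{13}$$
This chain evaluates the formula on Bernoulli$(p)$ bits. The density $b_0$ appears with weight at most $p$. Hence there is $p_*(B)\in(0,1/4]$ such that $\mathsf K_t^p\le B$ whenever $p\le2p_*$.

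*Proof of Theorem 4.2(b).* Use (13) with the formula of Lemma 3, taking $p=p_*$ and $p'=pe^{-\eta}$. The ratio of the two kernels lies in $[e^{-\eta},1+\eta]$. The final label reveals the output, so Lemma 3 gives the claim. ∎

We next hide a change in $p$ from the data. Let $\zeta$ be a standard normal variable clipped to $[-1,1]$, and put $\kappa=\mathbb E\zeta^2$.

**Lemma 4.** *Let $B>2$ be a non-integer, $L\ge L_0(B)$, $\tau\ge8$ and $H\ge8$. Take a formula of depth $\lfloor B\rfloor$ with $m_0\le H/4$ leaves, and an integer $r$ with $C\le r\le d-1$. Suppose*
$$0<p\le p_*,\qquad r^{-1/2}\le\eta\le\tfrac12,\qquad0<\theta\le\tfrac12,\qquad p\theta\sqrt r\le1.$$
*Suppose also that $|\mathrm{acc}(p)-\mathrm{acc}(p')|>4\varepsilon$ whenever $0<p'\le pe^{-\eta\theta\kappa/2}$. Then*
$$N_{\rm any}\ge c\,(d/r)^{r/2}/m_0.$$
*If $\eta=r^{-1/2}$, the same bound holds for $N_{\rm Lip}$.*

*Proof.* Write $s=(y,z)\in[0,1]\times[0,1]^{d-1}$. Let $F(z)$ be the random function of Lemma 7, and put $M=2^r\binom{d-1}r\ge(d/r)^r$.

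Let $a^{(1)}$ be the first coordinate of the action, and let $\psi(a)$ be $4a^{(1)}-2$ clipped to $[-1,1]$. Then $\int\psi=0$. The target policy draws $a^{(1)}$ from the triangular density on $[3/4,1]$ and draws the other coordinates uniformly. So $\pi\le8$, and $\psi=1$ on its support.

The initial state is uniform. For $t\ge2$, define
$$p_F(z,a)=p\,\frac{1+\theta F(z)}{1+\eta\theta\kappa\psi(a)},\qquad 
T_t(y',z'\mid y,z,a)=\frac{1+\psi(a)}2\,\mathsf K_t^{p_F(z,a)}(y,y')+\frac{1-\psi(a)}2.$$
At the $m_0$ times whose outgoing transition reads a leaf, set
$$\mu_t(a\mid y,z)=1+\eta F(z)\psi(a).$$
At all other times, $\mu_t$ is uniform. The reward is $\chi_2(y)$ for $t>H/2$ and zero before. The *null instance* is obtained by setting $\eta=\theta=0$.

*The instances belong to the class.* We have $p_F\le2p$, so $T_t\le B$. Since $\mathrm{Lip}(F)\le C\sqrt r$ and $p\theta\sqrt r\le1$, the transitions are $L_0(B)$-Lipschitz. Under $\mu$, the uniform component of each transition has weight at least $1/4$. Also $1/2\le\mu_t\le3/2$, so the state-action densities are at least $1/8$. If $\eta=r^{-1/2}$, then $\mu_t$ is $C$-Lipschitz.

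*The data are close to the null data.* The coordinates $z$ are independent and uniform. The $n$ trajectories depend on $F$ only through its values at $nm_0$ such points. Replace those values by independent copies of $\zeta$. For every action $a$,
$$\mathbb E[1+\eta\zeta\psi(a)]=1,\qquad 
\mathbb E\Big[(1+\eta\zeta\psi(a))\,p\,\frac{1+\theta\zeta}{1+\eta\theta\kappa\psi(a)}\Big]=p.$$
Since (13) is affine in $p$, the replaced data have exactly the null law. By Lemma 7, the data law averaged over $F$ is within $Cnm_0/\sqrt M$ of the null law in total variation.

*The values differ.* Under the target policy, the bits are independent with parameter
$$p'=p\,\frac{1+\theta\int F}{1+\eta\theta\kappa}.$$
Lemma 7 with two points gives $\mathbb E(\int F)^2\le C/\sqrt M\le C2^{-r/2}$. For $r\ge C$, we therefore have $|\int F|\le\eta\kappa/4$ with probability at least $9/10$. On this event $p'\le pe^{-\eta\theta\kappa/2}$, and the value differs from the null value by more than $2\varepsilon H$.

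A successful estimator lands within $\varepsilon H$ of the null value with probability at least $3/4$ under the null. Under the mixture, it does so with probability at most $1/4+1/10$. Hence $Cnm_0/\sqrt M\ge2/5$. ∎

*Proof of Theorem 4.1(b).* For a small constant $c_1$, take
$$r=\lfloor c_1k/\log^2k\rfloor,\qquad p=\eta=r^{-1/2},\qquad\theta=1/2.$$
For large $H$, the range of $\varepsilon$ gives $k\le H^{1/(4w)}$. Hence $e^{-\lambda}\le p\le p_*$, and Lemma 3 applies. It gives an acceptance gap of at least
$$c\min\Big\{1,\frac{(\log H)^{w-1}}{\sqrt r\log r}\Big\}\ge c\min\{1,\varepsilon/\sqrt{c_1}\}.$$
This exceeds $4\varepsilon$ when $c_1$ and $\varepsilon$ are small enough. Since $d\ge k^2$, Lemma 4 yields $N_{\rm Lip}\ge c\,d^{r/4}/\sqrt H$. As $k\ge(\log H)^2$, we have $r/\log H\to\infty$. Thus $N_{\rm Lip}\ge d^{r/8}$ for large $H$. ∎

*Proof of Theorem 4.4(b).* Replacing $B$ by $\min(B,5/2)$ only shrinks the class, so we may take $w=2$. For a large constant $C_3$ and then a small constant $c_2$, set
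$$\eta=\tfrac12,\quad\theta=C_3\varepsilon,\quad r=\lfloor c_2\min(d,k)\rfloor,\quad m_0=\min(\lfloor H/4\rfloor,r),\quad p=1/m_0.$$
Use a NOR of $m_0$ single-input AND gates, so that $\mathrm{acc}(u)=(1-u)^{m_0}$. For $p'\le pe^{-\theta\kappa/4}$, the gap is at least
$$m_0(1-p)^{m_0-1}(p-p')\ge c\theta>4\varepsilon.$$
The choice of $c_2$ ensures $p\theta\sqrt r\le1$. The other conditions of Lemma 4 follow from $\min(d,H)\ge C$ and $\varepsilon\le c$. Therefore
$$\log N_{\rm any}\ge\frac r2\log\frac dr-\log r-C\ge c\min(d,k)\log\frac{2d}{\min(d,k)},$$
which gives the claim. ∎

### A.4 Auxiliary Lemmas

**Lemma 5.** *Let $f$ be as in Section 3.1 and $0<\beta<1$. From $n\ge\Lambda DKe^{2\sqrt K}/\beta$ samples, with probability at least $1-\beta$, the estimate (2) satisfies*
$$\int\exp\big(\sqrt K\,|\hat f-f|/(48\Lambda)\big)\,dx\le C.$$

*Proof.* Reflect $f$ evenly to the torus $\mathbb R^{2d}/(2\mathbb Z)^{2d}$. Let $X$ be stationary Brownian motion there, with generator $\Delta$. For smooth $f$, apply Itô's formula forward and backward in time and subtract, as in Lyons & Zheng (1988). The Laplacian terms cancel, leaving $f(X_t)-f(X_0)=(M-M')/2$. Here $M,M'$ are terminal values of martingales with quadratic variation at most $2\Lambda^2t$. Cauchy–Schwarz gives
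$$\mathbb Ee^{a(f(X_t)-f(X_0))}\le e^{a^2\Lambda^2t}\qquad(a\in\mathbb R).$$
Mollification extends this to Lipschitz $f$. Conditional Jensen and Chernoff's bound then give
$$\mathrm{Leb}\{|f-e^{t\Delta}f|>u\}\le2e^{-u^2/(4\Lambda^2t)}.\tag{14}$$

The coefficient vector $\hat c$ has mean squared error at most $\Lambda D/n$. With probability at least $1-\beta$, its error is therefore at most $e^{-\sqrt K}/\sqrt K$. On this event, for $j<J$ and $t=2^j/K$, inequality (1) gives
$$\|f_j-e^{t\Delta}f\|_2\le2\Lambda e^{-2^j}/\sqrt K.$$
By (14) and Chebyshev's inequality, $|f_j-f|\le3\delta_j$ outside a set of measure $Ce^{-2^j}$. For $j=J$ this bound holds everywhere.

Suppose the bound holds at a point for all indices at least $j$. Then the terms of (2) with those indices are unclipped there and sum to $f_j$. The earlier terms total at most $9\delta_j$ in absolute value. Hence
$$\mathrm{Leb}\{|\hat f-f|>12\delta_j\}\le Ce^{-2^j},$$
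and this set is empty for $j=J$. Summing over the dyadic levels proves the lemma. ∎

**Lemma 6.** *Let $x$ have density in $[1/\tau,B\tau]$, let $|Y|\le Y_0$ with $Y_0\ge1$, and let $e,\beta\in(0,1)$. From $n\ge(2DY_0/(e\beta))^C$ independent copies of $(x,Y)$, with probability at least $1-\beta$, the least-squares fit on $\mathcal F$ is within $e$ in $L^2$ of its population version.*

*Proof.* The Gram matrix satisfies $\Sigma\succeq I/\tau$. Put $b=\mathbb E[Y\varphi(x)]$. By Chebyshev's inequality, with probability at least $1-\beta$, both $\|\widehat\Sigma-\Sigma\|_F$ and $|\hat b-b|$ are at most $2D^3Y_0/\sqrt{n\beta}$. Then $\widehat\Sigma\succeq I/(2\tau)$, and the claim follows from
$$\widehat\Sigma^{-1}\hat b-\Sigma^{-1}b=\widehat\Sigma^{-1}\big[(\hat b-b)-(\widehat\Sigma-\Sigma)\Sigma^{-1}b\big].\qquad∎$$

**Lemma 7.** *Let $1\le r\le d'$ and $M=2^r\binom{d'}r$. There is a random $C\sqrt r$-Lipschitz function $F:[0,1]^{d'}\to[-1,1]$ with the following property. For independent uniform points $z_1,\dots,z_n$, the law of $(z_i,F(z_i))_{i\le n}$ is within $Cn/\sqrt M$ in total variation of the law of $(z_i,\zeta_i)_{i\le n}$. Here the $\zeta_i$ are independent copies of $\zeta$, independent of the points, and $C$ is universal.*

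*Proof.* In this proof only, $\pi$ denotes the circle constant. Let $\Xi$ be the set of $M$ vectors with exactly $r$ nonzero entries, each equal to $\pm2\pi$. With independent standard normal coefficients, define
$$G(z)=M^{-1/2}\sum_{\xi\in\Xi}\big(\alpha_\xi\cos\langle\xi,z\rangle+\beta_\xi\sin\langle\xi,z\rangle\big).$$
This field has variance one. By orthogonality, its squared correlation at two independent uniform points has mean $1/M$. So the covariance matrix $\Sigma$ of $(G(z_i))_{i\le n}$, given the points, satisfies $\mathbb E\|\Sigma-I\|_F\le n/\sqrt M$. Also,
$$\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le2\|\Sigma-I\|_F,$$
by Pinsker's inequality when the norm is at most $1/2$, and trivially otherwise. Hence $G$ clipped to $[-1,1]$ has the required distributional property. It remains to make it Lipschitz.

For uniform $\xi\in\Xi$ and a unit vector $v$, both $\mathbb E\langle\xi,v\rangle^2$ and $\mathbb E\langle\xi,v\rangle^4$ are at most $Cr/d'$. For the fourth moment, first average over the signs, and then use $(\sum_{i\in\operatorname{supp}\xi}v_i^2)^2\le\sum_{i\in\operatorname{supp}\xi}v_i^2$. It follows that, for $|v|,|v'|\le1$,
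$$\mathbb E\big(\langle\nabla G(z),v\rangle-\langle\nabla G(z'),v'\rangle\big)^2\le\frac{Cr}{d'}\big(|v-v'|^2+|z-z'|^2\big).$$
Sudakov–Fernique comparison with a linear Gaussian process gives, for each fixed $z$,
$$\mathbb E\sup_{|z'-z|\le1}|\nabla G(z')|\le C\sqrt r.$$
Each directional derivative has variance at most $Cr/d'$. By Gaussian concentration, the supremum exceeds $C_4\sqrt r$ with probability at most $e^{-d'}$, for a universal $C_4\ge2$.

Let $\Omega$ be the set of $z$ for which this supremum is at most $C_4\sqrt r$. The clipped field is $C_4\sqrt r$-Lipschitz on $\Omega$: use the gradient bound at distances up to $1$, and the bounded range at larger distances. Let $F$ be its McShane extension from $\Omega$, clipped to $[-1,1]$, and put $F=0$ if $\Omega$ is empty. The probability that some $z_i$ lies outside $\Omega$ is at most $ne^{-d'}$. This is at most $n/\sqrt M$, because $M\le3^{d'}$. ∎
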